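# Adversarial training with a large budget recovers the Bayes classifier on Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the perturbation budget exceeds every coordinate of the class mean, the adversarial risk of a linear classifier on Gaussian data is minimized at zero. Hayes (2020) observed that gradient descent can still learn in this regime. For the linear loss, with the data replaced by their mean, he argued that each weight has the correct sign more often than not. We determine what the stochastic algorithm learns, for a class of losses that includes the linear, hinge and cross-entropy losses.

For every such budget, the average of the signs of the iterates attains the Bayes error almost surely. With suitable step sizes it is asymptotically as efficient as the clean sample mean. The average of the iterates has an explicit limiting direction that does not depend on the loss. Its error rises with the budget up to a threshold and then falls monotonically back to the Bayes error, at a rate that we identify. On a fixed training set, which need not be Gaussian, almost every sufficiently large budget yields exactly the clean sample-mean classifier. The last iterate, in contrast, is not Bayes optimal.

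## 1 Introduction & background

Adversarial training (Madry et al., 2018) replaces each training input by its worst perturbation of size at most $\epsilon$. For a score $f_\theta$ and a loss $\ell$ applied to the margin, it runs a gradient method on

$$R(\theta)=\mathbb E\max_{\|\delta\|_\infty\le\epsilon}\ell\big(yf_\theta(x+\delta)\big).$$

We study the error of the resulting classifier on clean data, in the following setting. An unmarked norm is Euclidean, and $\varphi,\Phi$ are the standard normal density and distribution function. The function $\operatorname{sign}$ acts coordinatewise, with $\operatorname{sign}(0)=1$.

**Data model.** The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\sigma^2I)$, where $\mu\in\mathbb R^d\setminus\{0\}$ and $\sigma>0$. We write $z=yx\sim\mathcal N(\mu,\sigma^2I)$ and $m=\|\mu\|_\infty$.

**Hypothesis model.** We take $f_\theta(x)=\langle\theta,x\rangle$. For $\theta\neq0$, the classifier $\operatorname{sign}f_\theta$ has error

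$$\operatorname{Err}(\theta)=\Phi\Big(-\frac{\langle\theta,\mu\rangle}{\sigma\|\theta\|}\Big).$$

This equals the Bayes error $\operatorname{Err}^*=\Phi(-\|\mu\|/\sigma)$ if and only if $\theta$ is a positive multiple of $\mu$.

**Training model.** The loss is convex, nonincreasing and Lipschitz. We write $g$ for minus its right derivative, and assume that $|g(t)-1|\le L|t|$ for all $t$. The normalization $g(0)=1$ only rescales the step size. Examples are the linear loss $-t$, for which we take $L=0$, the hinge loss $(1-t)^+$, and the cross-entropy loss $2\log(1+e^{-t})$.

The worst perturbation is $-\epsilon y\operatorname{sign}\theta$. With independent samples $z^k$, stochastic gradient descent is therefore

$$\theta^{k+1}=\theta^k+\eta_kD^k,\qquad D^k=g\big(\langle\theta^k,z^k-\epsilon s^k\rangle\big)(z^k-\epsilon s^k),\qquad s^k=\operatorname{sign}\theta^k. \tag{1}$$

The initial point $\theta^1$ is arbitrary and fixed, and $\eta_k=\eta k^{-\alpha}$ with $\eta>0$. Unless stated otherwise, either $0<\alpha<1$, or $\alpha=0$ and the loss is linear. We consider two outputs:

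$$\bar s^T=\frac1T\sum_{k\le T}s^k,\qquad \bar\theta^T=\frac{\sum_{k\le T}\theta^k}{\sum_{k\le T}\eta_k}.$$

The second is a positive multiple of the usual averaged iterate, so it defines the same classifier.

If $\epsilon>m$, Jensen's inequality gives $R(\theta)\ge R(0)+(\epsilon-m)\|\theta\|_1$. The unique minimizer is then $\theta=0$. Hayes (2020) noticed that training can succeed nonetheless. He took positive $\mu$, the linear loss and a constant step, and replaced $z^k$ by $\mu$. He argued that a negative weight is eventually always followed by a positive one, and that two positive values can occur in a row. The hinge and cross-entropy losses were examined experimentally.

That analysis omits the sampling noise and does not determine how often a weight is positive. Moreover, positive weights do not imply Bayes optimality when $d\ge2$.

**Contributions.** We prove the following for the stochastic recursion and the class of losses above.

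1. For every $\mu$ and every $\epsilon>m$, $\operatorname{Err}(\bar s^T)\to\operatorname{Err}^*$ almost surely. If $\alpha>1/2$ or the loss is linear, the adversary has no first-order statistical cost (Theorem 1).
2. For $\epsilon>m$, the averaged iterate converges almost surely to the vector with coordinates $\int_{\epsilon-\mu_j}^{\epsilon+\mu_j}\sum_{n\ge0}\Phi(-t\sqrt n/\sigma)\,dt$ (Theorem 2).
3. The limiting error of the averaged iterate is unimodal in $\epsilon$, with its peak at $m$. For $\epsilon=m+a\sigma$ with $a>0$, it exceeds the Bayes error by at most $\frac1{32}(e^{a^2/2}-1)^{-2}$ in every dimension. The exponent is sharp (Theorem 3).
4. On a fixed training set with a generic large budget, the averaged iterate converges to the clean sample mean. On Gaussian data this classifier is exactly minimax (Theorem 4 and Proposition 4).

We also show that the last iterate does not attain the Bayes error (Proposition 5).

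## 2 Further background

Chen et al. (2020) and Min et al. (2020) studied adversarial training with the linear loss in this data model. Optimal robust classifiers for Gaussian mixtures were found by Bhagoji et al. (2019), Dan et al. (2020) and Dobriban et al. (2020). For $\ell_\infty$ attacks and isotropic noise they soft-threshold $\mu$, which gives zero once $\epsilon\ge m$.

Javanmard and Soltanolkotabi (2020) and Taheri et al. (2020) computed the errors of adversarial empirical risk minimizers when the sample size is proportional to the dimension. The former also found a non-monotone dependence on $\epsilon$ in that regime. Our results concern what the iterates retain after the minimizer has vanished.

Among analyses of the dynamics, Chen, Cao and Gu (2021) assume that the budget is below the margin of the data. Feng and Paudice (2026) study large constant steps in adversarial logistic regression. Sabelli (2026) derives high-dimensional limits for $\ell_2$-adversarial SGD on a domain that excludes the origin. We know of no earlier result that identifies the classifier learned by (1) for $\epsilon>m$.

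In that regime the origin is a sharp minimum. Law et al. (2022) showed that stochastic approximation concentrates near such a minimum at the scale of the step size. Proposition 1 is a bound of this type, proved by the drift method of Hajek (1982). Central limit theorems for averaged iterates need a smooth objective (Polyak and Juditsky, 1992) or describe fluctuations along an active manifold (Davis et al., 2023). Here that manifold is a single point, so they do not determine a direction.

Several of our tools are borrowed. With the linear loss and a constant step, each coordinate of (1) is a sigma-delta modulator (Gray, 1987). The telescoping identity in Section 4 is the basic identity of such modulators and of herding (Welling, 2009). The use of equidistribution in Section 7 follows Gray's (1989) treatment of constant inputs.

The same coordinate is an oscillating random walk (Kemperman, 1974), and it also arises in delta modulation (Fine, 1968). Stationary laws of oscillating walks were found by Borovkov (1981); see also Vysotsky (2024). We claim no novelty for the stationary law in Proposition 2, and we verify directly the form that we need. To pass to nonlinear losses we use the Poisson equation method (Benveniste et al., 1990), adapted to a discontinuous kernel.

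## 3 Under a large budget, the iterates shrink at the rate of the step size

We first show that $u^k=\theta^k/\eta_k$ stays of order one. Let $\mathbb E_k$ denote expectation given the samples used before step $k$. Constants $c,C$ may change from line to line.

**Proposition 1.** *Let $0\le\alpha<1$ and $\theta^{k+1}=\theta^k+\eta_kD^k$. Suppose that for some $\kappa,B>0$,*

$$\mathbb E_k\langle\theta^k,D^k\rangle\le-\kappa\|\theta^k\|,\qquad \mathbb E_k\big[\|D^k\|^2e^{\|D^k\|}\big]\le B. \tag{2}$$

*Then $\sup_k\mathbb E\|u^k\|^p<\infty$ for each $p\geq1$. Moreover, $\limsup_k\mathbb E\|u^k\|^p$ is bounded in terms of $p,\kappa,B$ alone.*

*Proof.* Put $N(x)=\sqrt{1+\|x\|^2}$, $\lambda=\min\{1,\kappa/(4B)\}$ and $V=e^{\lambda N}$. Fix $\tau\ge\eta_k$, and set $x=\theta^k/\tau$ and $t=\eta_k/\tau$. The increment $\Delta=N(x+tD^k)-N(x)$ satisfies

$$|\Delta|\le t\|D^k\|,\qquad \Delta\le\frac{2t\langle x,D^k\rangle+t^2\|D^k\|^2}{2N(x)}.$$

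Since $e^v\le1+v+v^2e^{|v|}$,

$$\mathbb E_ke^{\lambda\Delta}\le1+\lambda t\Big(\frac{B/2-\kappa\|x\|}{N(x)}+\frac\kappa4\Big).$$

The bracket is bounded above, and it is at most $-\kappa/2$ outside a ball. So there are $c\in(0,1)$ and $C$, depending only on $\kappa$ and $B$, such that

$$\mathbb E_kV(\theta^{k+1}/\tau)\le(1-ct)V(\theta^k/\tau)+Ct. \tag{3}$$

Taking $\tau=\eta$ gives $\sup_k\mathbb EV(\theta^k/\eta)<\infty$.

Now fix $n$, and take $n'=\lceil n/2\rceil$ and $\tau=\eta_{n'}$. For $n'\le k\le n$ we have $t\in[1/2,1]$. Let $A$ be the event $V(\theta^{n'}/\tau)\le e^{c(n-n')/2}$. Iterating (3) from time $n'$ gives

$$\mathbb E[V(\theta^n/\tau);A]\le1+2C/c.$$

As $\tau\le2\eta_n$, this bounds $\mathbb E[\|u^n\|^p;A]$ in terms of $p,\kappa,B$.

For large $n$, the event $A^c$ forces $\|\theta^{n'}\|/\eta\ge c'n^{1-\alpha}$ for some $c'>0$. By Markov's inequality, $\mathbb P(A^c)=O(e^{-\lambda c'n^{1-\alpha}})$. Therefore

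$$\mathbb E[\|u^n\|^p;A^c]\le n^{\alpha p}\big(\mathbb E\|\theta^n/\eta\|^{2p}\big)^{1/2}\,\mathbb P(A^c)^{1/2}\longrightarrow0.\qquad\square$$

The recursion (1) satisfies (2) when $\epsilon>m$. The second condition holds because $g$ is bounded. For the first, note that the margin $t=\langle\theta^k,z^k-\epsilon s^k\rangle$ is conditionally Gaussian, with mean at most $-(\epsilon-m)\|\theta^k\|_1$. Hence $\mathbb E_kg(t)\ge\mathbb P_k(t\le0)\ge1/2$. Since $g$ is nonincreasing, $g(t)$ and $t$ have nonpositive covariance, and so

$$\mathbb E_k\langle\theta^k,D^k\rangle=\mathbb E_k[g(t)t]\le\mathbb E_kg(t)\,\mathbb E_kt\le-\tfrac12(\epsilon-m)\|\theta^k\|.$$

Dividing (1) by $\eta_k$ now gives

$$u^{k+1}=u^k+z^k-\epsilon s^k+r^k, \tag{4}$$

where

$$r^k=(g(t)-1)(z^k-\epsilon s^k)+(1-\eta_{k+1}/\eta_k)\,u^{k+1}.$$

We have $|g(t)-1|\le L\eta_k\|u^k\|\|z^k-\epsilon s^k\|$ and $0\le 1-\eta_{k+1}/\eta_k\le\alpha/k$. Proposition 1 therefore yields, for every $p\ge1$,

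$$(\mathbb E\|r^k\|^p)^{1/p}\le C_p\rho_k,\qquad \rho_k=L\eta_k+\alpha/k. \tag{5}$$

Under our standing assumption, $\rho_k$ either vanishes identically or decays at least as fast as a negative power of $k$.

## 4 The signs of the iterates give the Bayes classifier under any $\epsilon>m$

**Example 1.** For $\mu=1$ and $\epsilon=3/2$, Hayes (2020) exhibits a noiseless cycle with five positive values and one negative value. The mean sign over this cycle is $2/3$, which is exactly $\mu/\epsilon$. Thus the signs record the size of $\mu$ as well as its sign.

We show that this remains true with noise and with nonlinear losses. Here and in Section 5 we use three classical facts (Spitzer, 1956; Asmussen, 2003). Let $S_n$ be a random walk with $S_0=0$ and $\mathcal N(-b,\sigma^2)$ steps, where $b>0$. Let $M=\sup_{n\ge0}S_n$, and let $S'$ be an independent step. Then

$$M\overset d=(M+S')^+,\qquad \mathbb P(M>t)\le e^{-2bt/\sigma^2},\qquad \mathbb EM=\sum_{n\ge1}\frac{\mathbb ES_n^+}{n}. \tag{6}$$

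Write $\bar z^T=T^{-1}\sum_{k\le T}z^k$ for the clean sample mean.

**Theorem 1.** *Let $\epsilon>m$.*

*(i) Almost surely $\epsilon\bar s^T\to\mu$, and hence $\operatorname{Err}(\bar s^T)\to\operatorname{Err}^*$. In particular, the fraction of steps with $\theta_j^k\ge0$ tends to $\frac12(1+\mu_j/\epsilon)$.*

*(ii) If $\alpha>1/2$ or the loss is linear, then $\mathbb E\|\epsilon\bar s^T-\bar z^T\|=o(T^{-1/2})$. Hence $\sqrt T(\epsilon\bar s^T-\mu)$ converges in law to $\mathcal N(0,\sigma^2I)$.*

*(iii) For the linear loss with a constant step and $\theta^1=0$, and for every $T$,*

$$\big(\mathbb E\|\epsilon\bar s^T-\bar z^T\|^2\big)^{1/2}\le\frac{\sqrt d}{T}\Big(2\epsilon+\frac{\sigma^2}{\epsilon-m}\Big).$$

*Proof.* Summing (4) gives

$$\epsilon\bar s^T-\bar z^T=\frac1T\Big(u^1-u^{T+1}+\sum_{k\le T}r^k\Big). \tag{7}$$

Since $\sum_T\mathbb E\|u^{T+1}\|^2/T^2<\infty$, we have $u^{T+1}/T\to0$ almost surely. By (5), $\sum_k\mathbb E\|r^k\|/k<\infty$. Kronecker's lemma then gives $T^{-1}\sum_{k\le T}r^k\to0$ almost surely. As $\bar z^T\to\mu$, this proves (i).

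The expected norm of (7) is $O(LT^{-\alpha}+T^{-1}\log T)$, which proves (ii).

In (iii) we have $r^k=0$. Put $A^k=(u_j^k-2\epsilon)^+$. For either sign of $u_j^k$, we have $u_j^k-\epsilon s_j^k\le A^k+\epsilon$. Thus

$$A^{k+1}\le(A^k+z_j^k-\epsilon)^+,\qquad A^1=0.$$

Unrolling this inequality shows that $A^k$ is stochastically dominated by $M$ with $b=\epsilon-\mu_j$. By (6), $\mathbb E(A^k)^2\le\sigma^4/(2(\epsilon-m)^2)$. The same bound holds for $(-u_j^k-2\epsilon)^+$. Hence $(\mathbb E|u_j^k|^2)^{1/2}\le2\epsilon+\sigma^2/(\epsilon-m)$, and (iii) follows from (7). $\square$

Parts (i) and (ii) extend to attacks in any norm. Let $s^k$ maximize $\langle\theta^k,s\rangle$ over the unit ball of that norm, and let $\epsilon$ exceed the norm of $\mu$. Then (2), (4) and (5) hold for the same reasons, so the conclusions about $\epsilon\bar s^T$ are unchanged.

## 5 The averaged iterate has an explicit limit that does not depend on the loss

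Without its remainder, (4) is the Markov chain with kernel

$$Pf(x)=\mathbb Ef(x-\epsilon\operatorname{sign}x+z).$$

Its coordinates evolve independently. We first describe its stationary law, and then show that the remainder does not affect the limit. For $t>0$ and $\epsilon>m$, define

$$Q(t)=\sum_{n\ge0}\Phi(-t\sqrt n),\qquad w_j(\epsilon)=\int_{\epsilon-\mu_j}^{\epsilon+\mu_j}Q(t/\sigma)\,dt. \tag{8}$$

**Proposition 2.** *Let $\epsilon>m$. The kernel $P$ has an invariant product law $\pi$ with mean $w(\epsilon)$. Its $j$th factor is the law of*

$$X=U+Z+M^+-M^-.$$

*The four terms are independent. Here $U$ is uniform on $[-\epsilon,\epsilon]$, $Z\sim\mathcal N(\mu_j,\sigma^2)$, and $M^\pm$ has the law of $M$ in (6) with $b=\epsilon\mp\mu_j$.*

*Proof.* Put $H=M^+-M^-$ and $S=Z+H$. For $t\ge0$, the first identity in (6) gives

$$\mathbb P(H>t)=\mathbb P\big((M^++Z-\epsilon)^+>t+M^-\big)=\mathbb P(S>t+\epsilon).$$

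In the same way, $\mathbb P(H<-t)=\mathbb P(S<-t-\epsilon)$.

The density of $X$ at $x$ is $\mathbb P(|S-x|<\epsilon)/(2\epsilon)$. Therefore $2\epsilon$ times the density of $X-\epsilon\operatorname{sign}X$ at $v$ is

$$\begin{cases}\mathbb P(v<S<v+2\epsilon),&v>\epsilon,\\ \mathbb P(v-2\epsilon<S<v+2\epsilon),&|v|<\epsilon,\\ \mathbb P(v-2\epsilon<S<v),&v<-\epsilon.\end{cases}$$

By the two tail identities, each expression equals $\mathbb P(|H-v|\le\epsilon)$ for almost every $v$. So $X-\epsilon\operatorname{sign}X$ has the law of $U+H$. Adding an independent copy of $Z$ restores the law of $X$, which proves invariance.

In (6) we have $\mathbb ES_n^+/n=\int_b^\infty\Phi(-t\sqrt n/\sigma)\,dt$. Hence

$$\mathbb EX=\mu_j+\int_{\epsilon-\mu_j}^{\epsilon+\mu_j}\sum_{n\ge1}\Phi(-t\sqrt n/\sigma)\,dt=w_j(\epsilon).\qquad\square$$

**Theorem 2.** *Let $\epsilon>m$. Then $\bar\theta^T\to w(\epsilon)$ almost surely, and $\theta^k/\eta_k$ converges in law to $\pi$.*

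*Proof.* **Step 1: the Poisson equation.** We use Harris' theorem (Hairer and Mattingly, 2011) in the following form. Suppose that $V\ge1$ and $PV\le(1-c)V+C$. Suppose also that on each sublevel set of $V$, the measures $P(x,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi$, and for some $q<1$,

$$|P^nf(x)-\pi f|\le Cq^nV(x)\quad\text{whenever }|f|\le V. \tag{9}$$

The drift condition is (3) for the linear loss with $t=1$. The minorization holds because the transitions are Gaussian and the sublevel sets are bounded.

Let $f$ be Lipschitz. The steps of the chain have bounded expected length, so also $|P^nf(x)-\pi f|\le C(1+\|x\|+n)$. Use this bound for $n$ up to a large multiple of $1+\|x\|$, and use (9) afterwards. It follows that $F=\sum_{n\ge0}(P^nf-\pi f)$ converges absolutely, with

$$|F(x)|\le C(1+\|x\|)^2,\qquad F-PF=f-\pi f.$$

**Step 2: the effect of the remainder.** Let $\psi$ be measurable with at most quadratic growth. Then $P\psi(x)=\Psi(x-\epsilon\operatorname{sign}x)$, where $\Psi(v)=\mathbb E\psi(v+z)$. Differentiating the Gaussian density shows that $\Psi$ and $\nabla\Psi$ have at most quadratic growth. So $G=P\psi$ satisfies

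$$|G(x)-G(x')|\le C(1+\|x\|+\|x'\|)^2\big(\|x-x'\|+\mathbf 1\{\operatorname{sign}x\ne\operatorname{sign}x'\}\big). \tag{10}$$

Consequently (10) holds for $F=f-\pi f+PF$. It also holds for each $P^nf$, with a constant depending on $n$.

Put $\tilde u^{k+1}=u^{k+1}-r^k$. Its conditional law is $P(u^k,\cdot)$, so each of its coordinates has density at most $1/(\sigma\sqrt{2\pi})$. If $\rho_k>0$, then (5) gives

$$\mathbb P(\operatorname{sign}u^{k+1}\ne\operatorname{sign}\tilde u^{k+1})\le\sum_j\mathbb P\big(|\tilde u_j^{k+1}|\le\rho_k^{2/3}\big)+\mathbb P\big(\|r^k\|>\rho_k^{2/3}\big)\le C\rho_k^{2/3}.$$

Apply Hölder's inequality with exponents $4$ and $4/3$, together with Proposition 1 and (5). For every $G$ satisfying (10), we obtain

$$\mathbb E|G(u^{k+1})-G(\tilde u^{k+1})|\le C\sqrt{\rho_k}. \tag{11}$$

This holds trivially when $\rho_k=0$.

**Step 3: averages.** The Poisson equation gives

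$$\begin{aligned}\sum_{k\le T}\big(f(u^k)-\pi f\big)={}&F(u^1)-F(u^{T+1})+\sum_{k\le T}\big(F(\tilde u^{k+1})-PF(u^k)\big)\\&+\sum_{k\le T}\big(F(u^{k+1})-F(\tilde u^{k+1})\big).\end{aligned} \tag{12}$$

The boundary terms have bounded second moments, so they are $o(T)$ almost surely. The first sum on the right is a martingale whose increments have bounded second moments, so it is also $o(T)$. The last sum is $o(T)$ by (11) and Kronecker's lemma, since $\sum_k\sqrt{\rho_k}/k<\infty$.

Taking $f(x)=x_j$ shows that $T^{-1}\sum_{k\le T}u^k\to w(\epsilon)$ almost surely. The $\eta_k$ are nonincreasing and have infinite sum. Summation by parts therefore gives the same limit for $\bar\theta^T=\sum_{k\le T}\eta_ku^k/\sum_{k\le T}\eta_k$.

**Step 4: convergence in law.** Let $f$ be bounded and Lipschitz, and fix $n$. By (11), as $k\to\infty$,

$$\mathbb Ef(u^{k+n})-\mathbb EP^nf(u^k)=\sum_{i=1}^n\mathbb E\big[P^{n-i}f(u^{k+i})-P^{n-i}f(\tilde u^{k+i})\big]\longrightarrow0.$$

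The sequence $(u^k)$ is tight. By (9), $P^nf\to\pi f$ boundedly and uniformly on compact sets. Hence $\sup_k|\mathbb EP^nf(u^k)-\pi f|\to0$ as $n\to\infty$. Together these limits give $\mathbb Ef(u^k)\to\pi f$. $\square$

The proofs also cover a nonlinear loss with a constant step $\eta\le1$, up to a small error. In that case $\rho_k=L\eta$. By the last assertion of Proposition 1, the constants in (5) and (11) can be taken independent of $\eta$ for all large $k$. Equations (7) and (12) then give

$$\limsup_T\mathbb E\|\epsilon\bar s^T-\mu\|\le C\eta,\qquad \limsup_T\mathbb E\|\bar\theta^T-w(\epsilon)\|\le C\sqrt\eta. \tag{13}$$

## 6 Past the threshold, a stronger adversary gives a more accurate classifier

To compare large budgets with small ones, set

$$w_j(\epsilon)=\operatorname{sign}(\mu_j)(|\mu_j|-\epsilon)^+\qquad\text{for }0\le\epsilon<m.$$

This is the known optimal robust direction. The next statement follows from standard arguments, which we give in Appendix B.

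**Proposition 3.** *Let $0\le\epsilon<m$. Suppose that the loss is linear, or that it is bounded below and $\alpha>1/2$. Then the direction of $\bar\theta^T$ converges almost surely to that of $w(\epsilon)$.*

Under the assumptions on the loss and step size in Proposition 3, the almost sure limit of $\operatorname{Err}(\bar\theta^T)$ is thus $\mathcal E(\epsilon)=\operatorname{Err}(w(\epsilon))$ for every $\epsilon\ne m$.

**Theorem 3.**

*(i) If the nonzero $|\mu_j|$ are all equal, then $\mathcal E(\epsilon)=\operatorname{Err}^*$ for every $\epsilon\ne m$. Otherwise $\mathcal E(\epsilon)>\operatorname{Err}^*$ for every positive $\epsilon\ne m$.*

*(ii) The function $\mathcal E$ is nondecreasing on $[0,m)$ and nonincreasing on $(m,\infty)$. Both one-sided limits at $m$ equal $\Phi(-m\sqrt J/\sigma)$, where $J=\#\{j:|\mu_j|=m\}$.*

*(iii) For $a=(\epsilon-m)/\sigma>0$,*

$$\mathcal E(\epsilon)-\operatorname{Err}^*\le\frac1{32\,(e^{a^2/2}-1)^2}.$$

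*In the second case of (i), with $\mu$ and $\sigma$ fixed, $\mathcal E(\epsilon)-\operatorname{Err}^*=\Theta(a^{-4}e^{-a^2})$ as $a\to\infty$.*

*Proof.* By scaling, assume $\sigma=1$. Write $w_j(\epsilon)=\operatorname{sign}(\mu_j)\,\omega_\epsilon(|\mu_j|)$, where for $0\le t\le m$,

$$\omega_\epsilon(t)=(t-\epsilon)^+\quad(\epsilon<m),\qquad \omega_\epsilon(t)=\int_{\epsilon-t}^{\epsilon+t}Q\quad(\epsilon>m).$$

Draw an index $j$ with probability $\mu_j^2/\|\mu\|^2$, and put $Y_\epsilon=\omega_\epsilon(|\mu_j|)/|\mu_j|$. The angle $\gamma_\epsilon\in[0,\pi/2)$ between $w(\epsilon)$ and $\mu$ has cosine $\mathbb EY_\epsilon/(\mathbb EY_\epsilon^2)^{1/2}$. Hence

$$\tan^2\gamma_\epsilon=\frac{\operatorname{Var}Y_\epsilon}{(\mathbb EY_\epsilon)^2},\qquad \mathcal E(\epsilon)=\Phi(-\|\mu\|\cos\gamma_\epsilon). \tag{14}$$

Appendix A proves that on $(0,\infty)$,

$$Q'<0<Q'',\qquad Q(t)\ge\frac1{2t^2},\qquad h=Q''/Q\ \text{ is nonincreasing}. \tag{15}$$

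**(i)** The function $\omega_\epsilon$ is convex and vanishes at zero, so $\omega_\epsilon(t)/t$ is nondecreasing. For $\epsilon>0$ and $0<t<m$, we have the strict inequality $\omega_\epsilon(t)/t<\omega_\epsilon(m)/m$. This is immediate when $\epsilon<m$, and follows from strict convexity when $\epsilon>m$. So $Y_\epsilon$ is constant exactly when every nonzero $|\mu_j|$ equals $m$. Now apply (14).

**(ii)** We begin with a comparison principle. Suppose that $\omega_{\epsilon'}=\phi\,\omega_\epsilon$ on $(0,m]$ for a nondecreasing function $\phi$. We claim that $\gamma_{\epsilon'}\ge\gamma_\epsilon$.

Let $Y$ and $Y'$ be $Y_\epsilon$ and $Y_{\epsilon'}$, normalized to have mean one. As a function of $|\mu_j|$, the difference $Y'-Y$ is first nonpositive and then nonnegative, while $Y'+Y$ is nondecreasing. So there is a constant $c$ with $(Y'-Y)(Y'+Y-c)\ge0$. Taking expectations gives $\mathbb EY'^2\ge\mathbb EY^2$, which proves the claim.

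For $\epsilon<\epsilon'<m$, the principle applies with $\phi(t)=(t-\epsilon')^+/(t-\epsilon)$ for $t>\epsilon$ and $\phi=0$ elsewhere. This proves monotonicity below $m$.

Above $m$, put $t_\pm=\epsilon\pm t$, so that $\omega_\epsilon'(t)=Q(t_-)+Q(t_+)$. Then

$$\partial_\epsilon\partial_t\log\omega'_\epsilon(t)=\frac{Q'(t_-)^2-Q'(t_+)^2-\big(Q''(t_-)-Q''(t_+)\big)\big(Q(t_-)+Q(t_+)\big)}{\omega_\epsilon'(t)^2}.$$

The numerator is nonpositive, because (15) gives

$$Q'(t_-)^2-Q'(t_+)^2=\int_{t_-}^{t_+}h\cdot(-2QQ')\le h(t_-)\big(Q(t_-)^2-Q(t_+)^2\big)$$

and

$$Q''(t_-)-Q''(t_+)\ge h(t_-)\big(Q(t_-)-Q(t_+)\big).$$

So for $m<\epsilon'<\epsilon$, the ratio $\omega'_{\epsilon'}/\omega'_\epsilon$ is nondecreasing in $t$. Its average over $[0,t]$ with weight $\omega_\epsilon'$ is $\omega_{\epsilon'}(t)/\omega_\epsilon(t)$, which is therefore nondecreasing too. The principle gives $\mathcal E(\epsilon')\ge\mathcal E(\epsilon)$.

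As $\epsilon\uparrow m$, only the $J$ largest coordinates survive the thresholding. As $\epsilon\downarrow m$, we have $\omega_\epsilon(m)\to\infty$ by (15), while $\omega_\epsilon(t)$ stays bounded for each $t<m$. The two limiting directions therefore agree, and their error is $\Phi(-m\sqrt J)$.

**(iii)** Put $q=Q(a)-\frac12$. Since $\Phi(-v)\le\frac12e^{-v^2/2}$ for $v\ge0$, we have $q\le\frac12(e^{a^2/2}-1)^{-1}$. Each value of $Y_\epsilon$ is an average of $2Q$ over a subinterval of $[a,\infty)$, so it lies in $[1,1+2q]$. Hence $\tan^2\gamma_\epsilon\le q^2$. Using $v\varphi(v)\le\varphi(1)<1/4$, we get

$$\mathcal E(\epsilon)-\operatorname{Err}^*=\int_{\|\mu\|\cos\gamma_\epsilon}^{\|\mu\|}\varphi(v)\,dv\le\frac18\log(1+\tan^2\gamma_\epsilon)\le\frac{q^2}8.$$

For fixed $t>0$, the Gaussian tail asymptotics give $\omega_\epsilon(t)-t\sim\varphi(\epsilon-t)/(\epsilon-t)^2$ as $\epsilon\to\infty$. So $Y_\epsilon-1\sim\varphi(a)/(ma^2)$ on the event $|\mu_j|=m$, and $Y_\epsilon-1$ is of smaller order elsewhere. In the second case of (i), this event has probability strictly between zero and one. Thus $\tan^2\gamma_\epsilon=\Theta(a^{-4}e^{-a^2})$, and the integral above has the same order. $\square$

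The experiments of Hayes (2020) use equal $\mu_j$. In that setting, part (i) gives the Bayes error almost surely for every budget other than $m$. For general $\mu$, any budget $\epsilon\ge m+3\sigma$ gives an excess error below $4\cdot10^{-6}$, whatever the dimension.

## 7 On a fixed training set, a large budget gives exactly the clean classifier

We now drop the Gaussian assumption. Fix any labeled points $(x_i,y_i)$, $i\le n$, and put $z_i=y_ix_i$ and $\hat\mu=n^{-1}\sum_iz_i$. Standard training with the linear loss converges in direction to $\hat\mu$.

At each step, independently draw a uniformly random batch of a fixed size, and let $D^k$ be the batch average of the update in (1). Full-batch gradient descent is included.

**Theorem 4.** *Suppose that $\epsilon>\max_i\|x_i\|_\infty$ and that every $\hat\mu_j/\epsilon$ is irrational. Then $\bar\theta^T\to\hat\mu$ almost surely. The conclusion also holds for the hinge loss with any constant step.*

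*Proof.* Put $\kappa=\epsilon-\max_i\|x_i\|_\infty$. Every adversarial margin is at most $-\kappa\|\theta^k\|_1$, and $g\ge1$ on $(-\infty,0]$. Also $D^k$ is bounded, so (2) holds. The hinge and linear losses have the same $g$ on $(-\infty,0]$, so the last assertion reduces to the linear case.

Equations (4) and (5) hold as before, with $z^k$ now the batch mean. By (5) with large $p$ and the Borel–Cantelli lemma, $r^k\to0$ almost surely.

Fix a coordinate and omit its index. Put $v^k=u^k-\epsilon s^k$ and

$$A^k=(|v^k|-\epsilon)^+=(|u^k|-2\epsilon)^+.$$

Since $u^{k+1}=v^k+z^k+r^k$ and $|z^k|\le\epsilon-\kappa$, we have $A^{k+1}\le(A^k-\kappa+|r^k|)^+$. So almost surely $v^k\in[-\epsilon,\epsilon]$ for all large $k$.

Modulo $2\epsilon$, the attack does not depend on the sign of the weight:

$$v^{k+1}\equiv v^k+z^k+\epsilon+r^k\pmod{2\epsilon}.$$

For an integer $l\ne0$, let $\chi(v)=e^{\mathrm i\pi lv/\epsilon}$ and $\lambda=\mathbb E\chi(z^k+\epsilon)$. If $\lambda=1$, every possible batch mean would be a rational multiple of $\epsilon$. Their average $\hat\mu_j$ would then be one too. So $\lambda\ne1$.

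We have $\chi(v^{k+1})=\lambda\chi(v^k)+\xi^k+O(|r^k|)$, where the $\xi^k$ are bounded martingale differences. Averaging over $k$ gives

$$(1-\lambda)\,\frac1T\sum_{k\le T}\chi(v^k)\longrightarrow0\quad\text{almost surely}.$$

By Weyl's criterion, $(v^k)$ is equidistributed modulo $2\epsilon$. It eventually lies in $[-\epsilon,\epsilon]$, so its average tends to zero. The average of $u^{k+1}=v^k+z^k+r^k$ therefore tends to $\hat\mu_j$. Summation by parts completes the proof. $\square$

Some arithmetic condition is needed. In Example 1, the average of the weights over the cycle depends on the starting point. For Gaussian samples the condition holds almost surely, which gives the following consequence.

**Proposition 4.** *Draw the training set from the Gaussian model. Let $0<\beta<1$ and $\epsilon\ge m+\sigma\sqrt{2\log(nd/\beta)}$. With probability at least $1-\beta$, we have $\bar\theta^T\to\hat\mu$. Among all learning rules using $n$ clean samples, the rule $\operatorname{sign}\langle\hat\mu,x\rangle$ minimizes the worst-case expected error over each sphere $\|\mu\|=r$.*

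*Proof.* A union bound gives

$$\mathbb P\big(\max_i\|x_i\|_\infty\ge\epsilon\big)\le nd\,e^{-(\epsilon-m)^2/(2\sigma^2)}\le\beta.$$

The first claim follows from Theorem 4.

The second claim is the classical invariance argument. Let $\nu$ be the uniform prior on the sphere. Given the sample and a test point $x$, the posterior probability of the label $y$ is proportional to $\int e^{\langle\mu,n\hat\mu+yx\rangle/\sigma^2}d\nu(\mu)$. This is an increasing function of $\|n\hat\mu+yx\|$. So $\operatorname{sign}\langle\hat\mu,x\rangle$ is the Bayes rule for $\nu$. Its risk is constant on the sphere by rotation invariance, and hence it is minimax. $\square$

## 8 The last iterate does not attain the Bayes error

Theorem 2 also determines the limiting accuracy of the last iterate, which is the quantity measured in the experiments of Hayes (2020).

**Proposition 5.** *For every $\epsilon>m$, $\lim_k\mathbb E\operatorname{Err}(\theta^k)>\operatorname{Err}^*$. If every $\mu_j$ equals $\mu_0>0$ and $\epsilon\ge2\mu_0$, then*

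$$\lim_k\mathbb E[1-\operatorname{Err}(\theta^k)]=\Phi\left(\frac{\sqrt d\,w_1\mu_0}{\sqrt{v(\mu_0^2+\sigma^2)+w_1^2\sigma^2}}\right)+O(d^{-1/2}). \tag{16}$$

*Here $w_1=w_1(\epsilon)$ and $v=\epsilon^2/3+\sigma^2+\operatorname{Var}M^++\operatorname{Var}M^-$. The implied constant depends only on $\mu_0/\sigma$.*

*Proof.* The function $\operatorname{Err}$ is bounded, invariant under positive scaling, and continuous away from zero. By Theorem 2, $\mathbb E\operatorname{Err}(\theta^k)\to\mathbb E\operatorname{Err}(X)$ with $X\sim\pi$. The law $\pi$ has an everywhere positive density, so this limit exceeds $\operatorname{Err}^*$.

The limiting accuracy is $\mathbb P(\sum_jX_jz_j>0)$, where $z$ is independent of $X$. When the means are equal, the summands are independent and identically distributed. They have mean $w_1\mu_0$ and variance $v(\mu_0^2+\sigma^2)+w_1^2\sigma^2$. Scale so that $\sigma=1$. The variance is at least $\epsilon^2/3$, and by (6) the third absolute moment is $O(\epsilon^3)$ uniformly over $\epsilon\ge2\mu_0$. The Berry–Esseen theorem gives (16). $\square$

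If $d\to\infty$ and $\epsilon/\sqrt d\to c\in(0,\infty)$, then (16) tends to

$$\Phi\left(\frac{\sqrt3\,\mu_0^2}{c\sqrt{\mu_0^2+\sigma^2}}\right).$$

The accuracy tends to one if $\epsilon/\sqrt d\to0$, and to one half if $\epsilon/\sqrt d\to\infty$.

For $d=100$ and $\mu_0=\sigma=1$, the leading term of (16) is about $0.997$ at $\epsilon=4$ and $0.885$ at $\epsilon=10$. With these parameters, Hayes reports perfect accuracy at $\epsilon=4$. At $\epsilon=10$ he reports 80–90% for the linear and cross-entropy losses.

## 9 Conclusion

For $\epsilon>\|\mu\|_\infty$ the adversarial risk is minimized at zero, but the oscillation of the iterates around zero retains the clean signal. Averaging their signs gives the Bayes classifier for every mean and every such budget. Averaging the iterates gives an explicit classifier that improves as the budget grows. Theorem 4 shows that recovery of the class mean does not rely on Gaussian data.

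The results have some limits. They do not cover the single value $\epsilon=\|\mu\|_\infty$. For nonlinear losses with a constant step on fresh samples, we prove only the approximations (13). Finally, all our guarantees concern clean error, and we make no claim of robustness at these budgets.

## References

- S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- A. A. Borovkov. A limit distribution for an oscillating random walk. *Theory Probab. Appl.* 25, 1981.
- J. Chen, Y. Cao, Q. Gu. Benign overfitting in adversarially robust linear classification. arXiv:2112.15250, 2021.
- L. Chen, Y. Min, M. Zhang, A. Karbasi. More data can expand the generalization gap between adversarially robust and standard models. ICML, 2020.
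- C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384, 2020.
- D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.
- E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. Preprint, 2020.
- Y. Feng, A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.
- T. L. Fine. The response of a particular nonlinear system with feedback to each of two random processes. *IEEE Trans. Inform. Theory* 14, 1968.
- R. M. Gray. Oversampled sigma-delta modulation. *IEEE Trans. Commun.* 35, 1987.
- R. M. Gray. Spectral analysis of quantization noise in a single-loop sigma-delta modulator with dc input. *IEEE Trans. Commun.* 37, 1989.
- M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
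- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
- J. Hayes. Unique properties of adversarially trained linear classifiers on Gaussian data. arXiv:2006.03873, 2020.
- A. Javanmard, M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
- J. H. B. Kemperman. The oscillating random walk. *Stochastic Process. Appl.* 2, 1974.
- K. Law, N. Walton, S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243, 2022.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- Y. Min, L. Chen, A. Karbasi. The curious case of adversarially robust models: more data can help, double descend, or hurt generalization. Preprint, 2020.
- B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
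- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.
- F. Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions: exact dynamics under stochastic gradient descent. arXiv:2607.00207, 2026.
- F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 1956.
- H. Taheri, R. Pedarsani, C. Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
- V. Vysotsky. Stationary switching random walks. arXiv:2403.04620, 2024.
- M. Welling. Herding dynamical weights to learn. ICML, 2009.

## A The ratio $Q''/Q$ is nonincreasing

We prove (15). Termwise differentiation gives

$$Q'(t)=-\sum_{n\ge1}\sqrt n\,\varphi(t\sqrt n)<0,\qquad Q''(t)=t\sum_{n\ge1}n^{3/2}\varphi(t\sqrt n)>0.$$

Since $(\log h)'=Q'''/Q''-Q'/Q$, the monotonicity of $h$ follows from

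$$-tQ'/Q\le2\le-tQ'''/Q''.$$

**The first inequality.** The function $x\mapsto\Phi(-t\sqrt x)$ is convex on $[0,\infty)$ and has integral $1/(2t^2)$. The trapezoid rule overestimates this integral, so

$$Q(t)\ge\frac1{2t^2}+\frac14.$$

This also proves the lower bound in (15). The function $x\mapsto t\sqrt x\,\varphi(t\sqrt x)$ is unimodal, with integral $1/t^2$ and maximum $\varphi(1)$. Hence

$$-tQ'(t)\le\frac1{t^2}+\varphi(1)\le2Q(t).$$

**The second inequality.** We have

$$-tQ'''(t)-2Q''(t)=t\sum_{n\ge1}n^{3/2}(nt^2-3)\varphi(t\sqrt n).$$

With $x=t^2/2$, this is a positive multiple of $\sum_{n\ge1}\psi(nx)$, where $\psi(v)=v^{3/2}(v-\frac32)e^{-v}$. If $x\ge3/2$, every term is nonnegative.

Suppose that $x<3/2$. Since $\psi(0)=0$, the first-order Euler–Maclaurin formula gives

$$\sum_{n\ge1}\psi(nx)\ge\frac1x\int_0^\infty\psi-\frac12\int_0^\infty|\psi'|.$$

The first integral is $\Gamma(7/2)-\frac32\Gamma(5/2)=3\sqrt\pi/4$. So the first term exceeds $\sqrt\pi/2>0.88$.

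The only positive critical points of $\psi$ are $2\pm\sqrt7/2$. They give a minimum above $-0.24$ and a maximum below $0.40$. Thus $\frac12\int_0^\infty|\psi'|=\max\psi-\min\psi<0.64$, and the sum is positive. $\square$

## B A small budget gives the soft-thresholded mean

We prove Proposition 3. Write $w=w(\epsilon)$, which is nonzero.

**The linear loss.** Fix $j$, and put $t_k=\sum_{i<k}\eta_i$ and $N_k=\sum_{i<k}\eta_i(z_j^i-\mu_j)$. Since $\sum_k\eta_k^2/t_{k+1}^2\le\sum_kk^{-2}<\infty$, Kolmogorov's criterion gives $\max_{i\le k}|N_i|=o(t_k)$ almost surely. It follows from (1) that every limit point of $\theta_j^k/t_k$ lies in $[\mu_j-\epsilon,\mu_j+\epsilon]$.

If $\theta_j^k\ge0$, let $i$ be the first index of the current run of nonnegative values. Then

$$\theta_j^k=\theta_j^i+(\mu_j-\epsilon)(t_k-t_i)+N_k-N_i,$$

$$\theta_j^i\le|\theta_j^1|+\eta(|\mu_j|+\epsilon)+2\max_{l\le k}|N_l|.$$

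Hence $\limsup\theta_j^k/t_k\le(\mu_j-\epsilon)^+$. Symmetrically, $\liminf\theta_j^k/t_k\ge-(-\mu_j-\epsilon)^+$. Together these bounds give $\theta^k/t_k\to w$, and the claim for $\bar\theta^T$ follows.

**A loss that is bounded below.** With $\xi$ standard normal,

$$R(\theta)=\mathbb E\,\ell\big(\langle\theta,\mu\rangle-\epsilon\|\theta\|_1+\sigma\|\theta\|\xi\big).$$

This function is convex, being an expectation of maxima of convex functions of $\theta$. It is coercive because $\ell(t)\ge\inf\ell+(-t)^+$. Its derivative at zero in the direction $w$ is $-\|w\|^2$, so zero is not a minimizer.

On each sphere centered at zero, $R$ is a strictly decreasing function of $\langle\theta,\mu\rangle-\epsilon\|\theta\|_1$. Since $\|\mu-w\|_\infty\le\epsilon$,

$$\langle\theta,\mu\rangle-\epsilon\|\theta\|_1\le\langle\theta,w\rangle\le\|\theta\|\|w\|.$$

For $\theta\ne0$, equality holds throughout exactly when $\theta$ is a positive multiple of $w$. So every minimizer is such a multiple.

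The vector $-\mathbb E_kD^k$ is a subgradient of $R$ at $\theta^k$. For any minimizer $\theta^*$, it follows that

$$\mathbb E_k\|\theta^{k+1}-\theta^*\|^2\le\|\theta^k-\theta^*\|^2-2\eta_k\big(R(\theta^k)-\min R\big)+C\eta_k^2.$$

We have $\sum_k\eta_k^2<\infty$. By the theorem of Robbins and Siegmund (1971), almost surely $\|\theta^k-\theta^*\|$ converges and $\sum_k\eta_k(R(\theta^k)-\min R)<\infty$. Applying this to a countable dense set of minimizers shows that, almost surely, the distance to every minimizer converges.

Since $\sum_k\eta_k=\infty$, a subsequence of $(\theta^k)$ converges to a minimizer. The whole sequence therefore converges to that minimizer, and so does its arithmetic mean. $\square$
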